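# The Exact Limit of Harmless Borrowing for Heterogeneous Treatment Effects in Randomized Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

External data can sharpen estimates of conditional average treatment effects (CATE) in a trial by improving the outcome models inside a pseudo-outcome. This gain stops at the trial's efficiency bound. We ask whether that ceiling is forced by the requirement of doing no worse than a trial-only learner, and show that it is not. If aligned external data divide the variance by a factor $t>1$, a tuning-free learner divides the mean squared error by a further factor of at least $e^{(t-1)/2}$. It remains asymptotically no worse than the trial-only learner in every stratum, under arbitrary misalignment. We then determine the exact least risk of any learner with this guarantee. When the guarantee is required only for unions of at least $s$ out of $k$ strata, we find a phase transition. As $k$ grows, the relaxation yields nothing if and only if $s=o(\sqrt k)$, and it lets the risk vanish if and only if $s/\sqrt k\to\infty$. Above the threshold we obtain the exact exponential rate.

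## 1 INTRODUCTION

Subgroup effects are hard to estimate from a randomized trial because each subgroup holds only part of an already small sample. Registries and earlier studies offer many more observations, but they may be confounded or describe a different population. An analyst would like to profit from them when they agree with the trial and lose nothing when they do not.

Karlsson et al. (2026) pursue this goal with the QR-learner. Its first stage fits outcome models with the help of external data, and its second stage regresses pseudo-outcomes on covariates in the trial alone. Their benchmark for harm is the trial-only DR-learner. They report that the benefit of additional external data levels off, and attribute this to the second stage. This raises a question: *is the ceiling the price of doing no harm, and if not, where is the true limit?*

One might expect the ceiling to be unavoidable. Passing it requires shrinking toward an external effect estimate, which raises the risk when the external bias is comparable to a standard error. However, a misalignment that small leaves the external outcome models essentially intact. The first-stage variance reduction is therefore still available, it can be measured in the trial, and it can pay for the shrinkage.

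**Contributions** We construct a learner that spends the saved variance in this way and passes the ceiling whenever the QR-learner has a first-order advantage (Section 4.1). We identify the least risk achievable without harm, with a lower bound over all learners and a matching construction (Section 4.2). Finally, we determine how this limit depends on the size of the subgroups that must be protected (Section 4.3).

## 2 RELATED WORKS

One line of work uses external predictions to reduce variance while keeping the trial estimate centered on its target (Schuler et al., 2022; Karlsson et al., 2024, 2026; Jung and Yang, 2026). From Karlsson et al. (2024) we take the variance-minimizing combination of two such estimators.

A second line combines an unbiased estimate with a possibly biased one (Chen et al., 2021; Armstrong et al., 2025; Yao and Yin, 2026). Oberst et al. (2022) stress that, for a scalar target, such a combination cannot dominate its unbiased input. Our results agree with this, since our unbiased input is already better than the trial-only benchmark. Stein-type methods obtain dominance for the risk summed over strata (Rosenman et al., 2023; Yang et al., 2026). The closest method to ours is that of Li and Ignatiadis (2025), who use predictions both for variance reduction and as a shrinkage target. Their guarantees also concern the summed risk. Ours hold in each stratum and come with a matching lower bound.

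Several of our tools are classical. The rule in Section 4.1 is the limited translation rule of Efron and Morris (1971), with a particular radius. The scalar function $\rho$ below comes from the problem of Bickel (1983), which Bickel (1984) applied to nested parametric models. Brown (1975) and Alam (1977) study shrinkage rules that dominate under several losses, or on several subvectors, at once. Three-point priors, hyperbolic cosine statistics and the scale $\sqrt k$ come from sparse signal detection (Baraud, 2002; Ingster and Suslina, 2003). To our knowledge, the least risk under constraints on all subvectors of a given size has not been determined before.

## 3 PROBLEM SETTING

**Notation** An observation $O=(X,A,Y)$ consists of covariates, a binary treatment and an outcome. In the trial, let $g_a(x)=E[Y\mid X=x,A=a]$, $g=(g_1,g_0)$ and $\tau=g_1-g_0$. We write $Z$ for a standard normal variable, with density $\phi$ and distribution function $\Phi$.

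**Study design and data structure** The covariate space is divided into $k$ prespecified strata. The trial has $m$ independent observations from the law $P_j$ of stratum $j$, independently across strata. The targets are $\theta_j=E_j[\tau(X)]$, which form the best approximation to the CATE that is constant on strata. The case $k=1$ gives the average effect. The external sample is independent of the trial and has arbitrary size and law. We let $m\to\infty$ through even values with $k$ fixed, and all laws may change with $m$.

**Condition 1 (Randomized trial).** Consistency and conditional exchangeability hold in the trial, $|Y|\le1$, and the known propensity score satisfies $e_0\le e(X)\le1-e_0$ for a constant $e_0>0$.

### 3.1 Pseudo-outcome Learners and Their Ceiling

For outcome models $\eta=(h_1,h_0)$, the randomization-aware pseudo-outcome is
$$\psi(O;\eta)=\frac{A-e(X)}{e(X)\{1-e(X)\}}\{Y-h_A(X)\}+h_1(X)-h_0(X).$$
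For every fixed $\eta$ we have $E[\psi(O;\eta)\mid X]=\tau(X)$ (Karlsson et al., 2026, proof of Theorem 1). Its variance $V_j(\eta)$ in stratum $j$ satisfies the standard identity
$$V_j(\eta)=V_j(g)+E_j\left[\frac{\{(1-e)(h_1-g_1)+e(h_0-g_0)\}^2}{e(1-e)}\right].\tag{1}$$
Thus no first stage brings the variance below $V_j(g)$. This is the ceiling on the gain.

We split each stratum in half and compute the pseudo-outcomes in one half from models fitted without that half. The stratum means give $\hat\theta^{DR}$ when the models use only trial data, and $\hat\theta^{QR}$ when they may also use the external sample. The fitting algorithms are fixed throughout. Let $\hat\theta^E$ be any estimate computed from the external sample alone.

**Condition 2 (Stable first stage).** The fitted models take values in $[-1,1]$. There are $[-1,1]$-valued models $\bar\eta^{DR}$ and $\bar\eta^{QR}$, the first non-random and the second depending only on the external sample, such that each fit satisfies $E\|\hat\eta-\bar\eta\|^2_{L^2(P_j)}\to0$ for all $j$.

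The models $\bar\eta$ may depend on $m$ and may be arbitrarily wrong. For bounded models that are prespecified or fitted on external data alone, the condition is automatic.

### 3.2 Safety and Alignment

A *scenario* is any sequence of trial and external laws satisfying Conditions 1 and 2. The scaled risk in stratum $j$ is $r_j(\hat\theta)=mE(\hat\theta_j-\theta_j)^2$.

**Definition 1.** For $1\le s\le k$, a learner is *$s$-safe* if, in every scenario and for every set $G$ of at least $s$ strata,
$$\limsup_{m\to\infty}\sum_{j\in G}\{r_j(\hat\theta)-r_j(\hat\theta^{DR})\}\le0 .$$

A $1$-safe learner harms no stratum, whereas a $k$-safe learner controls only the overall error. Since laws vary with $m$, the definition covers misalignment of every size, including order $m^{-1/2}$. We measure the benefit of a learner in scenarios of the following kind.

**Condition 3 (Aligned and abundant external data).** We have $\bar\eta^{QR}=g$ and $r_j(\hat\theta^E)\to0$ for all $j$. Moreover, $V_j(g)\to v_j>0$ and $V_j(\bar\eta^{DR})\to b_j$.

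This describes an unconfounded, transportable external sample that is much larger than the trial. The QR- and DR-learners then have limiting risks $v_j$ and $b_j$. We call $(v,b)$ the *profile* of the scenario and $t_j=b_j/v_j\ge1$ the *first-stage gain*.

## 4 BORROWING BEYOND THE FIRST STAGE

### 4.1 Reinvesting the Saved Variance

Moving an unbiased estimate by at most $c$ toward a fixed point costs at most $c^2$, whatever the error distribution. Write $\operatorname{med}$ for the median of three numbers.

**Lemma 1.** *If $E\xi=0$ and $E\xi^2=v$, then $E[\operatorname{med}(\xi-c,\,z,\,\xi+c)^2]\le v+c^2$ for all $z\in\mathbb R$ and $c\ge0$.*

We therefore take $c^2$ to be the variance saved in the first stage. Let $\hat V_j(\lambda)$ be the sample variance of $(1-\lambda)\hat\psi^{DR}+\lambda\hat\psi^{QR}$ in stratum $j$, and let $\hat\lambda_j$ minimize it over $[0,1]$. Put
$$\tilde\theta_j=(1-\hat\lambda_j)\hat\theta_j^{DR}+\hat\lambda_j\hat\theta^{QR}_j,\qquad \hat c_j=\{\hat V_j(0)-\hat V_j(\hat\lambda_j)\}^{1/2}.$$
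The *reinvesting learner* is
$$\hat\theta^{RE}_j=\operatorname{med}\Big(\tilde\theta_j-\frac{\hat c_j}{\sqrt m},\ \hat\theta^E_j,\ \tilde\theta_j+\frac{\hat c_j}{\sqrt m}\Big).$$

**Theorem 1.** *The reinvesting learner is $1$-safe. Under Condition 3, $r_j(\hat\theta^{RE})\to v_j\bar\rho(t_j)$, where*
$$\bar\rho(t)=E\big(|Z|-\sqrt{t-1}\big)_+^2\le e^{-(t-1)/2}.$$

Both results are proved in Appendix A.2. Since $\bar\rho(t)<1$ for every $t>1$, any first-stage gain allows the ceiling to be passed safely.

**Remark 1.** Lemma 1 is not specific to strata. With fixed outcome models and a correctly specified linear CATE, the least squares prediction at each $x$ is unbiased given the covariates. If the radius is computed from the true variance saved at $x$, the lemma gives a finite-sample guarantee at that $x$.

### 4.2 The Least Risk of a Safe Learner

Let $U\sim N(\mu,\operatorname{diag}v)$ in $\mathbb R^k$. Call a rule $d:\mathbb R^k\to\mathbb R^k$ *feasible* if
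$$\sum_{j\in G}E_\mu\{d_j(U)-\mu_j\}^2\le\sum_{j\in G}b_j\qquad\text{for all }\mu\text{ and all }|G|\ge s.\tag{2}$$
Let $F_s(v,b)$ be the infimum of the objective $k^{-1}E_0\|d(U)\|^2$ over feasible rules. When all $v_j=1$ and $b_j=t$, we write it as $\rho_{k,s}(t)$. The scalar case is
$$\rho(t)=\inf\Big\{Ed(Z)^2:\ \sup_aE\{d(a+Z)-a\}^2\le t\Big\}.$$

**Theorem 2.**

*(a) In every scenario satisfying Condition 3, every $s$-safe learner has*
$$\liminf_m\ \frac1k\sum_jr_j(\hat\theta)\ge F_s(v,b).$$

*(b) Let $\varepsilon>0$, and let $\mathcal K$ be a compact set of profiles with $0<v_j<b_j$ for all $j$. There is a single $s$-safe learner such that*
$$\limsup_m\ \frac1k\sum_jr_j(\hat\theta)\le F_s(v,b)+\varepsilon$$
*in every scenario satisfying Condition 3 with profile in $\mathcal K$.*

*(c) $F_1(v,b)=k^{-1}\sum_jv_j\rho(t_j)$. Also $\rho(1)=1$ and $0<\rho(t)\le\bar\rho(t)$.*

The proof is in Appendix A.3. The theorem answers our question. If no stratum may be harmed, the limit is $v_j\rho(t_j)$ rather than $v_j$. It is always positive, and it equals the QR-learner's risk only when the QR-learner itself gains nothing.

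**Remark 2.** Under misalignment, reinvesting can give back the first-stage gain. Some loss of this kind is unavoidable. With the QR-learner as the benchmark, the proof of (a) applies with $b=v$ and gives $F_1(v,v)=k^{-1}\sum_jv_j$. The ceiling is thus exactly the limit for learners that are no worse than the QR-learner in any stratum.

### 4.3 The Size of the Protected Subgroups

With many strata, one might protect only subgroups above some size. The next result determines what this relaxation is worth. We take $v_j=v$ and $b_j=tv$ for all $j$, so that the limit in Theorem 2 is $v\rho_{k,s}(t)$.

For a law $\pi$ on $\mathbb R$ with finite second moment $m_2(\pi)$, define
$$K(\pi)=\mathrm{KL}\big(\pi*N(0,1)\,\big\|\,N(0,1)\big),$$
$$I(\alpha,y)=\inf\{K(\pi):\ \pi(\{0\})\ge1-\alpha,\ m_2(\pi)\ge y\}.$$

**Theorem 3.** *Fix $t>1$, and let $k\to\infty$ with $s=s_k$.*

*(a) $\rho_{k,s}(t)\to\rho(t)$ if and only if $s/\sqrt k\to0$.*

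*(b) $\rho_{k,s}(t)\to0$ if and only if $s/\sqrt k\to\infty$.*

*(c) If $s/\sqrt k\to\infty$ and $s/k\to0$, then*
$$\log\rho_{k,s}(t)\sim-\frac{\cosh t-1}{2}\cdot\frac{s^2}{k}.$$

*(d) If $s/k\to\alpha\in(0,1]$, then $k^{-1}\log\rho_{k,s}(t)\to-I(\alpha,\alpha t)<0$. In particular, $I(1,t)=\{t-\log(1+t)\}/2$.*

The proof is in Appendices A.4 and A.5. The critical subgroup is a fraction $k^{-1/2}$ of the trial. Protecting subgroups much smaller than this is as costly as protecting every stratum, and sharing information across strata is then asymptotically useless. Protecting only much larger subgroups still allows almost all of the risk to be removed. The threshold arises because a bias of a few standard errors in $o(\sqrt k)$ unknown strata cannot be detected, although it is large enough to harm those strata.

## 5 WORKED EXAMPLE

A gain $t>1$ need not reflect a poorly chosen benchmark. In the following example, in the spirit of Robins and Ritov (1997), the benchmark is asymptotically minimax among trial-only learners (see Appendix A.6).

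**Proposition 1.** *Let $k=1$, $e=1/2$, $X$ uniform on $\{1,\dots,m^3\}$, and $Y\in\{-1,1\}$ with*
$$E[Y\mid X,A]=\beta\sigma_X+(A-\tfrac12)\theta .$$
*Here $\beta\in(0,1)$ is fixed, while the signs $\sigma_x$ and the effect $|\theta|\le m^{-1/4}$ are unknown. The DR-learner with zero outcome models has risk tending to $4$, and no trial-only learner has smaller limiting maximum risk. An external sample of size $n_0\gg m^3$ from the same law, used through its cell and arm means, gives Condition 3 with $t=1/(1-\beta^2)$.*

The table gives limiting mean squared errors under alignment, relative to the trial-only learner. They are computed from $\bar\rho(1+c^2)=2\{(1+c^2)\Phi(-c)-c\phi(c)\}$.

| Share of variance removed, $\beta^2$ | 0.1 | 0.2 | 0.5 | 0.8 |
|---|---|---|---|---|
| QR-learner | 0.90 | 0.80 | 0.50 | 0.20 |
| Reinvesting learner | 0.51 | 0.34 | 0.075 | 0.0023 |

For scale, Karlsson et al. (2026, Table 1) report root mean squared errors of 0.27 and 0.19 for the DR- and QR-learners with their largest aligned sample. This corresponds to a share of about one half.

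## 6 DISCUSSION

The variance saved by external outcome models determines how far a learner may safely move toward an external effect estimate. The resulting limit lies strictly below the efficiency bound whenever the first stage helps, and it changes character at subgroups of relative size $k^{-1/2}$.

Our results have limitations. Safety is a first-order guarantee on mean squared error. The reinvesting learner is biased, so confidence intervals should still be built from the pseudo-outcomes. Theorem 3 describes the limit in which $m$ grows before $k$, and we have no closed form for $\rho$ or for the window $s\asymp\sqrt k$. Finally, optimality is established for abundant external data. With a noisy external estimate the reinvesting learner remains safe, and its root risk changes by at most $r_j(\hat\theta^E)^{1/2}$ because the median is Lipschitz. We have not determined the exact limit in that case.

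## A PROOFS AND DERIVATIONS

### A.1 Linearization of the Cross-fitted Learners

Write $\xi^{DR}=\sqrt m(\hat\theta^{DR}-\theta)$, and define $\xi^{QR}$ likewise. Convergence in $W_2$ means convergence in law together with second moments. It implies uniform square integrability and permits a coupling that converges in $L^2$.

**Lemma 2.** *Consider a scenario with a non-random external sample. Take a subsequence along which, for every $j$, the covariance matrix of $(\psi(O;\bar\eta^{DR}),\psi(O;\bar\eta^{QR}))$ under $P_j$ converges to some $\Sigma_j$. Then the sample covariance matrices of the fitted pseudo-outcomes converge to $\Sigma_j$ in probability. Moreover, $(\xi_j^{DR},\xi_j^{QR})_{j\le k}$ converges in $W_2$ to independent $N(0,\Sigma_j)$ vectors.*

*Proof.* Within one half of a stratum, condition on the other half of the trial. The differences $\psi(O_i;\hat\eta)-\psi(O_i;\bar\eta)$ are then independent and centered, with second moment at most $C\|\hat\eta-\bar\eta\|^2_{L^2(P_j)}$. By Condition 2, their sum divided by $\sqrt m$ tends to zero in $L^2$, and their mean square tends to zero in $L^1$. We may therefore replace $\hat\eta$ by $\bar\eta$ in both halves. The central limit theorem and the law of large numbers for bounded triangular arrays finish the proof. ∎

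By boundedness, every subsequence has a further subsequence of this kind.

For Theorems 1 and 2(b) it suffices to treat a non-random external sample. Indeed, along a further subsequence the convergences in Conditions 2 and 3 hold conditionally on the external sample, almost surely. The scaled error of each learner we construct is at most $C(1+\|\xi^{DR}\|+\|\xi^{QR}\|)$, so its conditional risk is bounded by a constant. Fatou's lemma and dominated convergence then remove the conditioning.

### A.2 Proofs of Lemma 1 and Theorem 1

For Lemma 1, the median equals $\xi-T(\xi)$, where $T(x)=\operatorname{med}(-c,x-z,c)$. Since $T$ is nondecreasing, $E[\xi T(\xi)]=E[\xi\{T(\xi)-T(0)\}]\ge0$. Hence $E\{\xi-T(\xi)\}^2\le v+c^2$. ∎

For Theorem 1, fix a stratum and a subsequence as in Lemma 2. Then $\hat V$ converges in probability, uniformly on $[0,1]$, to a convex quadratic $V$, and $r(\hat\theta^{DR})\to V(0)$. Let $v_*=\min_{[0,1]}V$ and $c^2=V(0)-v_*$. Being bounded, $\hat c$ converges to $c$ in $L^2$.

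If $V$ is strictly convex, $\hat\lambda$ converges in probability to its minimizer. Otherwise $\xi^{DR}-\xi^{QR}\to0$ in $L^2$ and $V$ is constant. In both cases $\sqrt m(\tilde\theta-\theta)$ converges in $W_2$ to $\xi\sim N(0,v_*)$.

Put $z_m=\sqrt m(\hat\theta^E-\theta)$. The median is $1$-Lipschitz in each argument, so, whatever the sequence $z_m$,
$$r(\hat\theta^{RE})=E[\operatorname{med}(\xi-c,z_m,\xi+c)^2]+o(1)\le V(0)+o(1)$$
by Lemma 1. This proves safety.

Under Condition 3 we have $z_m\to0$ and $V(0)=b_j$. Mixtures of pseudo-outcomes are pseudo-outcomes, so (1) gives $v_*=v_j$. The limiting risk is $E(|\xi|-c)_+^2=v_j\bar\rho(t_j)$. Finally, for $a\ge0$,
$$E(|Z|-a)_+^2=2\int_0^\infty y^2\phi(y+a)\,dy\le e^{-a^2/2}.\qquad∎$$

### A.3 Proof of Theorem 2

**Part (a).** Let $\varphi_j=\psi(O;g)-\theta_j$. For fixed $\mu\in\mathbb R^k$, keep the external law unchanged and define
$$dP_j^\mu=\Big\{1+\frac{\mu_j\varphi_j}{\sqrt m\,V_j(g)}\Big\}dP_j .$$
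For large $m$ this is a probability law, because $\varphi_j$ is bounded and centered. The propensity score is unchanged, because $E[\varphi_j\mid X,A]$ does not depend on $A$. Thus $\psi(O;g)$ remains unbiased under $P^\mu$, and the new target is $\theta+\mu/\sqrt m$.

Let $U_{m,j}=m^{-1/2}\sum_i\varphi_j(O_i)$, summing over stratum $j$. Under $P$, the vector $U_m$ converges in law to $U\sim N(0,\operatorname{diag}v)$. A Taylor expansion shows that the likelihood ratio is $L_m=L^\mu(U_m)+o_P(1)$, where
$$L^\mu(u)=\exp\sum_j\frac{\mu_ju_j-\mu_j^2/2}{v_j}.$$
Also $EL_m^2\le\exp\sum_j\mu_j^2/V_j(g)$, which is bounded. By Cauchy–Schwarz, events of vanishing $P$-probability have vanishing $P^\mu$-probability. As the fits are bounded, Condition 2 holds under $P^\mu$ with the same $\bar\eta$. So $P^\mu$ defines a scenario, and in it $r_j(\hat\theta^{DR})\to b_j$ by Lemma 2.

Let $T_m=\sqrt m(\hat\theta-\theta)$ for an $s$-safe learner. We may assume that $\liminf E\|T_m\|^2$ is finite. Choose a subsequence that attains it and along which $(U_m,T_m)$ converges in law to some $(U,T)$. Safety and Fatou's lemma for convergence in law give, for every $\mu$ and $|G|\ge s$,
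$$E\Big[L^\mu(U)\sum_{j\in G}(T_j-\mu_j)^2\Big]\le\liminf_mE\Big[L_m\sum_{j\in G}(T_{m,j}-\mu_j)^2\Big]\le\sum_{j\in G}b_j .$$
By Jensen's inequality, $d(U)=E[T\mid U]$ is feasible. Hence $kF_s(v,b)\le E\|T\|^2\le\liminf E\|T_m\|^2$.

**Part (b).** We first show that $F_s$ is continuous on $\mathcal O=\{(v,b):0<v_j<b_j\text{ for all }j\}$. It is finite and convex in $b$, hence continuous in $b$. It is homogeneous of degree one in $(v,b)$. It is nondecreasing in $v$, since one can add independent noise and average over it. For $(1-\gamma)v\le v'\le(1+\gamma)v$, the value $F_s(v',b')$ therefore lies between the two numbers $(1\pm\gamma)F_s(v,b'/(1\pm\gamma))$. Continuity follows.

Next we construct smooth rules. Fix $p=(v,b)\in\mathcal K$. For small $\gamma>0$, choose a rule $d$ that is feasible at $((1+\gamma)v,(1-\gamma)b)$ with objective below $F_s(p)+\varepsilon$. Define
$$d^p(u)=Ed(u+\zeta),\qquad\zeta\sim N(0,\gamma\operatorname{diag}v).$$
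By Jensen's inequality, $d^p$ is feasible at $(v,(1-\gamma)b)$, with objective below $F_s(p)+\varepsilon$.

Let $\Delta(u)=d(u)-u$. The density of $\zeta$ is at most a constant times that of $N(0,(1+\gamma)\operatorname{diag}v)$. Thus (2) gives $\sup_uE\|\Delta(u+\zeta)\|^2<\infty$. It follows that $d^p(u)-u=E\Delta(u+\zeta)$ is bounded, and so are its partial derivatives $E[\Delta(u+\zeta)\zeta_j]/(\gamma v_j)$.

Hence $d^p$ is Lipschitz, and its coordinate risks are continuous in $v$, uniformly in $\mu$. There is therefore an open neighborhood $N_p\subset\mathcal O$ of $p$ on which $d^p$ is feasible with objective below $F_s+\varepsilon$.

Cover $\mathcal K$ by finitely many such sets $N_l$, with rules $d^l$. Choose continuous functions $\omega_l\ge0$ on $\mathbb R^{2k}$, supported in $N_l$, whose sum is at most one everywhere and equal to one on $\mathcal K$. With $\hat p=(\hat V_j(1),\hat V_j(0))_{j\le k}$, define
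$$\hat\theta=\Big\{1-\sum_l\omega_l(\hat p)\Big\}\hat\theta^{DR}+\sum_l\omega_l(\hat p)\Big\{\hat\theta^E+\frac{d^l\big(\sqrt m(\hat\theta^{QR}-\hat\theta^E)\big)}{\sqrt m}\Big\}.$$

In any scenario, pass to a subsequence as in Lemma 2, so that $\hat p$ converges in probability to some $p_\infty$. Put $\mu_m=\sqrt m(\theta-\hat\theta^E)$. The scaled error of the $l$th component is $d^l(\mu_m+\xi^{QR})-\mu_m$, which differs from $\xi^{QR}$ by a bounded amount. By uniform square integrability we may replace $\hat p$ by $p_\infty$.

If $\omega_l(p_\infty)>0$, then $d^l$ is feasible at $p_\infty$. Since $d^l$ is Lipschitz, replacing $\xi^{QR}$ by its Gaussian limit changes the risks by $o(1)$, uniformly in $\mu_m$. Each component with positive weight thus satisfies the inequality in Definition 1, and by convexity so does $\hat\theta$. Under Condition 3 with profile in $\mathcal K$, we have $p_\infty=(v,b)$, $\mu_m\to0$ and $\sum_l\omega_l(p_\infty)=1$. Convexity gives the risk bound.

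**Part (c).** Applying scalar rules coordinatewise gives $F_1\le k^{-1}\sum_jv_j\rho(t_j)$. Conversely, let $d$ be feasible for $s=1$. Take $\mu$ supported on coordinate $j$ in (2). By Jensen's inequality, the scalar rule $E_0[d_j\mid U_j]$ has risk at most $b_j$ everywhere, so $E_0d_j^2\ge v_j\rho(t_j)$.

The identity rule is admissible for a normal mean under squared error (Hodges and Lehmann, 1951), which gives $\rho(1)=1$. By Lemma 1, soft thresholding at $\sqrt{t-1}$ is feasible, which gives $\rho\le\bar\rho$. The feasible scalar rules form a convex subset of $L^2(\phi)$, closed by Fatou's lemma. It has an element of least norm and does not contain zero. Thus $\rho(t)$ is attained and positive. ∎

### A.4 Two Lemmas for Theorem 3

From here on $U\sim N(\mu,I_k)$, and positive constants $c,C$ do not depend on $k$ or $\mu$. By averaging, it suffices to check (2) for $|G|=s$. Also $\rho_{k,s}$ is nonincreasing in $s$, and $\rho_{k,1}=\rho$. For a law $\pi$, let
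$$\ell_\pi(u)=\int e^{au-a^2/2}\pi(da),$$
the density of $\pi*N(0,1)$ with respect to $N(0,1)$.

Let $J$ be uniform on $\{1,\dots,k\}$, and let $M_0$ be the law of $(J,U)$ when $\mu=0$. The objective of a rule is then $E_{M_0}d_J^2$. Given a law $\nu$ and $q\in(0,1]$, put $\pi=(1-q)\delta_0+q\nu$. Under the law $M$, draw $\mu_J\sim\nu$ and the other means independently from $\pi$. The likelihood ratio of $(J,U)$ under $M$ against $M_0$ is
$$\ell_\nu(U_J)\,W,\qquad W=\prod_{i\ne J}\ell_\pi(U_i).$$

**Lemma 3.** *Fix $\nu$ with $m_2(\nu)<\infty$, and suppose $s\to\infty$ and $kq/s\to1$.*

*(i) Uniformly over feasible rules, $E_M(d_J-\mu_J)^2\le t+o(1)$.*

*(ii) If $m_2(\nu)>t$, $\Lambda_k\to\infty$ and $M(\log W\le\Lambda_k)\to1$, then $\log\rho_{k,s}(t)\ge-(1+o(1))\Lambda_k$.*

*Proof.* (i) Mark each coordinate independently with probability $q$. Draw the marked means from $\nu$ and set the others to zero. The expected loss summed over marked coordinates equals $kq\,E_M(d_J-\mu_J)^2$. If $N$ coordinates are marked, enlarge the marked set to size $\max(N,s)$ and apply (2). The same expected loss is then at most $tE\max(N,s)=(1+o(1))tkq$.

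(ii) Write $t'=m_2(\nu)$, and choose $\gamma>0$ with $t'-2\gamma\sqrt{t'}>t$. Restricting to the event $|d_J|<\gamma$ gives
$$E_M(d_J-\mu_J)^2\ge t'-2\gamma\sqrt{t'}-E_M[\mu_J^2\,1\{|d_J|\ge\gamma\}].$$
Since $\mu_J^2$ has a fixed integrable law, (i) implies $M(|d_J|\ge\gamma)\ge c$ for large $k$. With $M$-probability tending to one, the log likelihood ratio is at most $\Lambda_k+\sqrt{\Lambda_k}$. Therefore $E_{M_0}d_J^2\ge\frac12c\gamma^2e^{-\Lambda_k-\sqrt{\Lambda_k}}$. ∎

For $|G|=s$, write $w=s^{-1}\sum_{j\in G}\mu_j^2$.

**Lemma 4.** *Suppose $s\to\infty$ and $1<t''<t$. Let $\mathcal A\subset\mathbb R^k$ satisfy $wP_\mu(\mathcal A)\to0$, uniformly over $\mu$ and $G$ with $w\ge t''$. Then for every $\varepsilon\in(0,1)$ and large $k$, $\rho_{k,s}(t)\le C_\varepsilon P_0(\mathcal A^c)^{1-\varepsilon}$.*

*Proof.* Take $d(U)=U\,1\{U\notin\mathcal A\}$ and let $p=P_\mu(\mathcal A)$. The variable $s^{-1}\sum_{j\in G}(U_j-\mu_j)^2$ has mean $1$ and variance $2/s$. So the average risk on $G$ is at most $wp+1-p+\sqrt{2/s}$. This is at most $t''+o(1)$ if $w<t''$, and at most $1+o(1)$ otherwise. The rule is therefore feasible for large $k$. Hölder's inequality bounds its objective. ∎

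We also use two standard facts. If $f$ is even and nondecreasing in $|u|$, then so is $a\mapsto Ef(a+Z)$. For locally Lipschitz $f$, the Gaussian Poincaré inequality gives $\operatorname{Var}f(a+Z)\le Ef'(a+Z)^2$.

### A.5 Proof of Theorem 3

**Part (a), sufficiency.** Let $s=o(\sqrt k)$. We need $\liminf\rho_{k,s}(t)\ge\rho(t)$, and by monotonicity we may assume $s\to\infty$. Choose a subsequence and feasible rules whose objectives tend to this lower limit. By tightness, assume that $(U_J,d_J)$ converges in law under $M_0$ to some $(Z,T)$.

Fix $a\in\mathbb R$, and take $\nu=(\delta_a+\delta_{-a})/2$ and $q=s/k$. Under $M_0$, the variable $W$ has mean one and
$$E_{M_0}W^2=\{1+q^2(\cosh(a^2)-1)\}^{k-1}\to1 .$$
Thus $W\to1$ in probability. Lemma 3(i) and Fatou's lemma yield
$$\tfrac12\sum_\pm E\big[e^{\pm aZ-a^2/2}(T\mp a)^2\big]\le t .$$
Let $d_0(u)=E[T\mid Z=u]$. By convexity, the rule $\{d_0(u)-d_0(-u)\}/2$ has risk at most $t$ at every $a$, and at most $ET^2$ at zero. Hence $\rho(t)\le ET^2\le\liminf\rho_{k,s}(t)$.

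**Part (a), necessity.** Suppose $s\ge c\sqrt k$ along a subsequence. Let the scalar rule $d$ attain $\rho(t)$, with risk function $R$. Being finite everywhere, $R$ is continuous. Since $R(0)<1$, we have $R\le1$ on some interval $[-a_0,a_0]$. Let $d^*$ be a soft thresholding rule whose threshold is so large that its bounded risk $R^*$ satisfies $R^*(0)<\rho(t)$. Define
$$B_j=1\Big\{\sum_{i\ne j}U_i^2>k\Big\}-P_0\Big(\sum_{i\ne j}U_i^2>k\Big),$$
$$\tilde d_j=d(U_j)+\varepsilon B_j\{U_j-d(U_j)\}+\varepsilon^{3/2}\{d^*(U_j)-d(U_j)\}.$$
The variable $B_j$ is independent of $U_j$, and $\beta_j=E_\mu B_j\in[0,1]$. Expanding the square and using $2x(y-x)\le y^2-x^2$, we find that the risk of $\tilde d_j$ is at most
$$R(\mu_j)+\varepsilon\beta_j\{1-R(\mu_j)\}+\varepsilon^{3/2}\{R^*(\mu_j)-R(\mu_j)\}+C\varepsilon^2 .$$

If at least half of the coordinates in $G$ have $|\mu_j|\le a_0$, the average risk on $G$ is at most $(1+t)/2+C\varepsilon$.

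Otherwise $\sum_{i\ne j}\mu_i^2\ge a_0^2(s/2-1)\ge c\sqrt k$ for every $j$. The noncentral chi-square law increases stochastically with its noncentrality, so the central limit theorem gives $\beta_j\ge c$. Each risk is then at most $t-c\varepsilon(t-1)+C\varepsilon^{3/2}$.

For a small fixed $\varepsilon$, the rule $\tilde d$ is therefore feasible for large $k$. At $\mu=0$ we have $\beta_j=0$, so its objective is at most $\rho(t)-c\varepsilon^{3/2}+C\varepsilon^2<\rho(t)$.

**Part (c), lower bound.** Fix $t'>t$. Take $\nu$ uniform on $\pm\sqrt{t'}$ and $q=s/k\to0$. The function $f=\ell_\nu-1\ge-1$ satisfies $Ef(Z)=0$ and $Ef(Z)^2=\cosh t'-1$, and $f(Z)$ has moments of all orders. For $x\ge-1/2$,
$$(1+x)\log(1+x)\le x+\tfrac12x^2+\tfrac12|x|^3,\qquad|\log(1+x)|\le2|x| .$$
Under $M$, the independent terms $\log\{1+qf(U_i)\}$ of $\log W$ therefore have mean at most $q^2(\cosh t'-1)/2+O(q^3)$ and variance $O(q^2)$. Since $kq^2\to\infty$, Chebyshev's inequality shows that Lemma 3(ii) applies with
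$$\Lambda_k=(1+\varepsilon)(\cosh t'-1)\frac{s^2}{2k}.$$
Let $\varepsilon\downarrow0$ and $t'\downarrow t$.

**Part (c), upper bound.** Put $\kappa=\cosh t-1$ and $\sigma=\frac12\sinh t$. Fix $\varepsilon\in(0,\kappa/3)$ small enough that $t''=t-\varepsilon/\sigma>1$. Define
$$H_L(u)=\min\{e^{-t/2}\cosh(\sqrt t\,u),\ L(1+u^2)\},$$
and set $f=H_L-EH_L(Z)$ and $\bar f(a)=Ef(a+Z)$. We claim that, for a large fixed $L$,
$$\bar f(a)\ge\max\{0,\ \kappa-\varepsilon+\sigma(a^2-t)\}\ \text{ for all }a,\qquad\operatorname{Var}f(Z)\le\kappa+\varepsilon.\tag{3}$$

Nonnegativity holds because $f$ is even and nondecreasing in $|u|$, with $\bar f(0)=0$. For $L\ge2\sigma$ we have $f(u)\ge2\sigma u^2-C$, with $C$ independent of $L$. This gives the first bound outside a compact interval that does not depend on $L$. On that interval, Dini's theorem gives $\bar f(a)\to\cosh(\sqrt t\,a)-1$ uniformly as $L\to\infty$. The limit is convex in $a^2$, so it lies above its tangent $\kappa+\sigma(a^2-t)$. Finally, $\operatorname{Var}f(Z)\to\kappa$ by dominated convergence. This proves (3).

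Outside a compact set $H_L$ is quadratic, so $|f'(u)|\le C(1+|u|)$. By the Poincaré inequality and (3),
$$\operatorname{Var}f(a+Z)\le C(1+a^2)\le C\{1+\bar f(a)\}.$$
Let $\mathcal A=\{\sum_jf(U_j)\le(\kappa-3\varepsilon)s\}$ and $D=\sum_j\bar f(\mu_j)$. If $w\ge t''$, then (3) gives
$$D\ge s\{\kappa-2\varepsilon+\sigma(w-t'')\}.$$
Thus $D\ge csw$ and $D-(\kappa-3\varepsilon)s\ge cD$. By Chebyshev's inequality,
$$wP_\mu(\mathcal A)\le\frac{Cw(k+D)}{D^2}\le C\Big(\frac k{s^2}+\frac1s\Big)\to0 .$$

The variable $f(Z)$ is centered and has a finite moment generating function near zero. Chernoff's bound with parameter $(\kappa-3\varepsilon)s/\{(\kappa+\varepsilon)k\}\to0$ gives
$$\log P_0(\mathcal A^c)\le-(1+o(1))\frac{(\kappa-3\varepsilon)^2}{\kappa+\varepsilon}\cdot\frac{s^2}{2k}.$$
Apply Lemma 4 and let $\varepsilon\downarrow0$.

**Part (b).** If $s/\sqrt k\to\infty$, apply (c) to $\min(s,\lfloor k^{3/4}\rfloor)$ and use monotonicity. Conversely, suppose $\rho_{k,s}(t)\to0$ along a subsequence on which $s=O(\sqrt k)$. Choose $s'\ge s$ with $\sqrt k\ll s'\ll k$ and $s'^2/k=o(|\log\rho_{k,s}(t)|)$. Then (c) contradicts $\rho_{k,s'}\le\rho_{k,s}$.

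**Part (d), the rate function.** The functional $K$ is convex, and $K(\pi)\le m_2(\pi)/2$. So $I$ is finite and convex on $(0,\infty)^2$, hence continuous. The Gaussian law maximizes entropy at a given second moment. With $y=m_2(\pi)$, this gives $K(\pi)\ge\{y-\log(1+y)\}/2$, with equality for $\pi=N(0,y)$. This proves positivity and the formula for $I(1,t)$.

**Part (d), lower bound.** Let $t'>t$, and let $\pi$ satisfy the constraints defining $I(\alpha,\alpha t')$. Write $\pi=(1-\alpha)\delta_0+\alpha\nu$, so that $m_2(\nu)\ge t'$. By the law of large numbers, Lemma 3(ii) applies with $q=\alpha$ and $\Lambda_k=k\{K(\pi)+\varepsilon\}$. Minimize over $\pi$, then let $\varepsilon\downarrow0$ and $t'\downarrow t$.

**Part (d), upper bound.** Fix $\varepsilon>0$, $1<t'<t''<t$ and $\gamma=\sqrt{t''}-\sqrt{t'}$, and let $B>t$ be a large constant. Consider the vectors $x\in(\gamma\mathbb Z)^k$ with at most $s$ nonzero entries and $st'\le\|x\|^2\le2Bk$. Let $\mathcal N$ be the set of their symmetrized empirical laws $(2k)^{-1}\sum_j(\delta_{x_j}+\delta_{-x_j})$.

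Such a law is determined by the counts of the values $|x_j|$, so
$$|\mathcal N|\le(k+1)^{1+\sqrt{2Bk}/\gamma}=e^{o(k)}.$$
Each $\pi\in\mathcal N$ has $K(\pi)\ge I_k:=I(s/k,st'/k)$, and $I_k\to I(\alpha,\alpha t')$. Define
$$\mathcal A=\Big\{\|U\|^2\le Bk,\ \ \max_{\pi\in\mathcal N}\sum_j\log\ell_\pi(U_j)\le k(I_k-\varepsilon)\Big\}.$$
The chi-square Chernoff bound and Markov's inequality give
$$P_0(\mathcal A^c)\le e^{-k(B-1-\log B)/2}+e^{o(k)-k(I_k-\varepsilon)},$$
and we take $B$ so large that the first term is negligible.

It remains to check the hypothesis of Lemma 4. Let $w\ge t''$. If $\|\mu\|^2>2Bk$, Chebyshev's inequality for $\|U\|^2$ gives $P_\mu(\mathcal A)\le C/\|\mu\|^2\le C/(sw)$.

Otherwise, round $\mu_j$ toward zero on the grid for $j\in G$, and set the other coordinates to zero. The resulting vector $x$ has $\|x\|\ge\sqrt{st''}-\gamma\sqrt s=\sqrt{st'}$, so it defines some $\pi\in\mathcal N$. The function $f=\log\ell_\pi$ is even and convex, and $|x_j|\le|\mu_j|$ for all $j$. Therefore
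$$E_\mu\sum_jf(U_j)\ge\sum_jEf(x_j+Z)=kK(\pi)\ge kI_k .$$
By Jensen's inequality and $au-a^2/2\le u^2/2$, we have $-B\le f(0)\le f(u)\le u^2/2$. For $u\ge0$, convexity then gives
$$0\le f'(u)\le\frac{f(2u+1)-f(u)}{u+1}\le C(1+u).$$
By the Poincaré inequality, $\sum_jf(U_j)$ has variance at most $Ck$. Hence $P_\mu(\mathcal A)\le C/k$, while $w\le2Bk/s$ is bounded. Apply Lemma 4, then let $\varepsilon\downarrow0$ and $t'\uparrow t$. ∎

### A.6 Proof of Proposition 1

Direct calculation gives $V(0)=4-\theta^2$ and $V(g)=4(1-\beta^2)-\theta^2$. When $n_0/m^3\to\infty$, the external means in the $2m^3$ covariate–treatment cells estimate $g$ consistently in $L^2$, with zero used for empty cells. The external difference in arm means has mean squared error $O(1/n_0)=o(1/m)$. This verifies Condition 3.

For the lower bound, give the signs independent uniform priors. With probability at least $1-1/m$, the trial covariates are all distinct. Given any distinct covariates and $\theta$, the pairs $(A_i,Y_i)$ are independent with probabilities $\{1+\theta(a-\frac12)y\}/4$. Their Fisher information is $1/4+o(1)$ each, uniformly over $|\theta|\le m^{-1/4}$.

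Take a smooth prior for $\theta$ on this interval, vanishing at its endpoints, with Fisher information $O(\sqrt m)$. By the van Trees inequality, the Bayes risk is at least the reciprocal of the sum of the sample and prior informations, namely $\{m/4+o(m)\}^{-1}$. The maximum scaled risk is therefore at least $4-o(1)$. ∎
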